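# Unimodality and Computability of the Likelihood in Unbalanced Multivariate Nested-Error Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the designs for which the likelihood, or the restricted likelihood, of the multivariate nested-error regression model with common regressors has a single local maximum for all data. The answer is one inequality, which does not involve the number of responses. For the one-way layout with at least two areas of the smallest size, its likelihood version reads $\sum n_i^2/\sum n_i\le 2n_{\min}-1$. When the inequality holds, the log-likelihood is strictly concave in a pair of precision matrices. When it fails, the empirical best linear unbiased predictor is discontinuous in the data. For every repeated pattern of area sizes, the same inequality separates polynomial-time estimation from NP-hard estimation.

## 1. Introduction

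Small area predictors combine the sample mean of an area with a regression fit, and the weights are determined by estimated covariance components. For unit-level data the standard model is the nested-error regression model of Battese, Harter and Fuller (1988). Its multivariate version (MNER) was studied by Fuller and Harter (1987), Datta, Day and Basawa (1999) and Ito and Kubokawa (2018). With $k$ responses, the weight of the sample mean in an area of size $n_i$ is the matrix
$$B_i=\Psi(\Psi+n_i^{-1}\Sigma)^{-1},$$
where $\Psi$ and $\Sigma$ are the between-area and within-area covariance matrices.

Ito and Kubokawa (2018) leave both matrices unstructured, allow unequal $n_i$, and base their empirical best linear unbiased predictor (EBLUP) on explicit moment estimators. For alternatives they refer to the likelihood methods of Calvin and Dykstra (1991), which concern balanced models. This paper asks how unbalanced a design can be before the EBLUP based on maximum likelihood (ML) or restricted maximum likelihood (REML) ceases to be unique, continuous or computable.

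The balanced one-way layout has explicit estimators (Klotz and Putter, 1969; Anderson, Anderson and Olkin, 1986). Calvin and Dykstra (1991) exploit the convexity of balanced problems in precision matrices under order restrictions, and our parametrization extends that idea. Already for $k=1$, two local maxima can be caused by covariates (Maddala, 1971) or by unequal sizes (Gross, Drton and Petrović, 2012). The latter authors and Grządziel (2016) count or bound the complex solutions of the univariate likelihood equations. For multivariate unbalanced models there are ascent algorithms, such as that of Zhou, Hu, Zhou and Lange (2019), which do not certify a global maximum. Zwiernik, Uhler and Richards (2017) show that, for large samples from a linear covariance model, the global maximum lies with high probability in a data-dependent region of concavity. To our knowledge, the designs that are unimodal for all data have not been characterized, even for $k=1$.

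We give this characterization through an index $\kappa$ of the design. If $\kappa\le2$, the log-likelihood is strictly concave on the whole parameter space after a change of variables that does not depend on the data. If $\kappa>2$, there are spurious local maxima and the EBLUP has jumps. With area-level covariates, $\kappa\le 2$ holds whenever the largest area is less than twice the smallest, and the factor two is sharp.

We then turn to computation. For one-way layouts that repeat a fixed pattern of sizes, there is no intermediate regime. Either the problem is convex and solvable in polynomial time, or it has $2^k$ local maxima for some data and is NP-hard. The pattern $(2,2,4)$ is of the first kind and $(2,4)$ is of the second. These are worst-case statements: we do not estimate how often data drawn from the model are multimodal.

Section 2 puts the two likelihoods in a common form. Section 3 gives the criterion, and Section 4 the computational dichotomy. Section 5 contains examples, and the proofs are in Section 6.

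## 2. Likelihood-Based Empirical Best Linear Unbiased Prediction

Consider the model
$$y_{ij}=\beta^\top x_{ij}+v_i+\varepsilon_{ij},\qquad i=1,\dots,m,\quad j=1,\dots,n_i,\tag{1}$$
where $\beta$ is a $p\times k$ matrix and the vectors $v_i\sim\mathcal N_k(0,\Psi)$ and $\varepsilon_{ij}\sim\mathcal N_k(0,\Sigma)$ are independent. This is the MNER with the same regressors for all responses, as in the land price example of Ito and Kubokawa (2018). The parameter space for the covariances is $\Theta=\{(\Psi,\Sigma):\Psi\succeq0,\ \Sigma\succ0\}$. Local maxima are understood relative to $\Theta$, so they may have singular $\Psi$. The best linear unbiased predictor of $\theta_i=\beta^\top\bar x_i+v_i$ is
$$\hat\theta_i=\hat\beta^\top\bar x_i+B_i(\bar y_i-\hat\beta^\top\bar x_i),\tag{2}$$
where $\hat\beta$ is the generalized least squares estimator. The EBLUP is (2) evaluated at a global maximizer of the likelihood or the restricted likelihood.

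Let $N=\sum n_i$. Let $Y$, $X$ and $Z$ be the $N\times k$ response matrix, the $N\times p$ regressor matrix of rank $p$, and the $N\times m$ matrix of area indicators. We use the spectral reduction of Olsen, Seely and Birkes (1976). Choose an $N\times(N-p)$ matrix $L$ with orthonormal columns such that
$$L^\top X=0,\qquad L^\top ZZ^\top L=\operatorname{diag}(\lambda_1,\dots,\lambda_{N-p}).$$
The rows $z_j^\top$ of $L^\top Y$ are independent, with $z_j\sim\mathcal N_k(0,\Sigma+\lambda_j\Psi)$. The positive $\lambda_j$ are the positive eigenvalues of $Z^\top(I-P_X)Z$, where $P_X=X(X^\top X)^{-1}X^\top$. We assume:

(A1) At least one $\lambda_j$ is positive, and at least $k$ of them are zero.

(A2) The matrix $\sum_{j:\lambda_j=0}z_jz_j^\top$ is positive definite.

Under (A1), condition (A2) holds with probability one. We call data satisfying it *regular*. Let $\lambda_*$ be the smallest positive $\lambda_j$, and put
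$$(\mu_1,\dots,\mu_M)=\begin{cases}(n_1,\dots,n_m,0,\dots,0),\quad M=N,&\text{for ML},\\ (\lambda_1,\dots,\lambda_{N-p}),\quad M=N-p,&\text{for REML}.\end{cases}$$
Let $t$ be a random variable equal to $\mu_h/\lambda_*$ with $h$ uniform on $\{1,\dots,M\}$. From now on, $E$ denotes the average over $t$ only. Write
$$\Gamma_s=\Sigma+s\lambda_*\Psi,\qquad S_s=M^{-1}\sum_{j:\lambda_j=s\lambda_*}z_jz_j^\top .$$
Up to an additive constant, the log-likelihood is $-MF/2$, where
$$F(\Psi,\Sigma)=E\log|\Gamma_t|+\sum_s\operatorname{tr}(S_s\Gamma_s^{-1}),\tag{3}$$
and $s$ runs over a finite subset of $\{0\}\cup[1,\infty)$.

For REML, (3) is the definition. For ML, $\beta$ has been maximized out. Simultaneous diagonalization of $\Psi$ and $\Sigma$ reduces that calculation to $k=1$, where it is the identity $\min_\beta(y-X\beta)^\top V^{-1}(y-X\beta)=y^\top L(L^\top VL)^{-1}L^\top y$.

Let $\pi=\Pr(t>0)$, which lies in $(0,1)$, and let $t_+$ be the smallest positive value of $t$.

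**Lemma 1.** *Let $F$ have the form (3) with all $S_s\succeq0$ and $S_0\succeq\sigma I$, where $0<\sigma\le1$.*

(1) *We have*
$$F\ge\pi\bigl|\log|\Gamma_{t_+}|\bigr|+\frac\sigma2\operatorname{tr}\Sigma^{-1}-2k\log\frac4\sigma.\tag{4}$$
*In particular, the sublevel sets of $F$ in $\Theta$ are compact.*

(2) *The points of $\Theta$ are exactly those for which*
$$\Gamma_s^{-1}=\sum_{a=1}^k\frac{\gamma_a\,w_aw_a^\top}{1+s\rho_a}\quad(s\ge0)$$
*with $\gamma_a>0$, $\rho_a\ge0$ and a nonsingular matrix $W=(w_1,\dots,w_k)$ whose columns have unit length. With $S(\rho)=\sum_sS_s/(1+s\rho)$,*
$$F\ge k-\log|W^\top W|+\sum_{a=1}^k\Phi(\rho_a,w_a),\qquad \Phi(\rho,w)=E\log(1+t\rho)+\log w^\top S(\rho)w.\tag{5}$$
*Equality holds if and only if $\gamma_a=1/w_a^\top S(\rho_a)w_a$ for all $a$. Moreover $-\log|W^\top W|\ge0$, with equality only for orthogonal $W$.*

## 3. A Criterion for Unimodality of the Likelihood

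Define the *imbalance index*
$$\kappa=\frac{Et^2}{Et}+Et=\frac1{\lambda_*}\Bigl(\frac{\sum_h\mu_h^2}{\sum_h\mu_h}+\frac{\sum_h\mu_h}{M}\Bigr).$$
For ML it equals $(\tilde n+1)/\lambda_*$, where $\tilde n=\sum n_i^2/N$ is the mean size of the area containing a randomly chosen unit.

**Theorem 1.** *Assume (A1), and fix either ML or REML. The following statements are equivalent.*

(1) $\kappa\le2$.

(2) *For all regular data, the log-likelihood is a strictly concave function of*
$$(P,Q)=\bigl(\Sigma^{-1},\,(\Sigma+\lambda_*\Psi)^{-1}\bigr)$$
*on the convex set $\{0\prec Q\preceq P\}$, which is the image of $\Theta$.*

(3) *For all regular data, there is exactly one local maximizer.*

(4) *For all regular data, there is exactly one global maximizer.*

(5) *Global maximizers can be chosen so that the EBLUP $(\hat\theta_1,\dots,\hat\theta_m)$ is continuous on the set of regular data.*

*If $\kappa>2$, there is a nonempty open set of data for which a point with $\Psi=0$ is a local maximizer but not a global one.*

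Since $\kappa$ does not depend on $k$, a design that is always unimodal for one response is always unimodal for any number of responses allowed by (A1). When $\kappa\le2$ for REML, a flat prior on $\beta$ and a log-concave prior on $(P,Q)$ also give a log-concave posterior for $(P,Q)$.

The index is the value at $\rho=0$ of
$$\phi(\rho)=\frac{E\tau^2}{E\tau}+E\tau,\qquad \tau=\frac{t(1+\rho)}{1+t\rho}.$$
This function governs the curvature at variance ratio $\rho$. The next lemma shows that only $\rho=0$ has to be checked.

**Lemma 2.** *If $\kappa\le2$, then $\phi<2$ on $(0,\infty)$. If $\kappa>2$, there is $\rho_1>0$ such that $\phi>2$ on $[0,\rho_1)$ and $\phi<2$ on $(\rho_1,\infty)$.*

All our negative results are built from a univariate likelihood with two maxima of equal height. For $0\le\omega<1$, put
$$g(\rho;\omega)=E\log(1+t\rho)+\log\Bigl(1-\frac{\omega\rho}{1+\rho}\Bigr).$$

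**Lemma 3.** *Suppose $\kappa>2$. There are $\omega_*\in(0,\min\{1,Et\})$ and $\rho_*>0$ such that $g=g(\,\cdot\,;\omega_*)$ is nonnegative on $[0,\infty)$ and vanishes exactly at $0$ and $\rho_*$. Moreover $g'(0)>0$, $g''(\rho_*)>0$, and $g(\rho)\to\infty$ as $\rho\to\infty$.*

For common designs the criterion can be read from the area sizes.

**Corollary 1.** *Assume (A1).*

(1) *If the regressors are constant within areas and $n_{\max}<2n_{\min}$, then $\kappa\le2$ for both ML and REML.*

(2) *In the one-way layout ($x_{ij}=1$) with at least two areas of size $n_{\min}$,*
$$\kappa_{\rm REML}\le\kappa_{\rm ML}=\frac{\tilde n+1}{n_{\min}}.$$
*If a fixed list of sizes is repeated $r$ times, then $\kappa_{\rm REML}\to\kappa_{\rm ML}$ as $r\to\infty$.*

Theorem 1 includes the case $p=0$. When the responses have different regressors, it therefore applies to maximization over $(\Psi,\Sigma)$ with $\beta$ held fixed. We make no claim about joint maximization in that model, which can be multimodal even without area effects (Drton and Richardson, 2004).

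## 4. Computational Complexity of the Likelihood-Based EBLUP

Fix a *pattern*, that is, a finite list of positive integers which are not all equal to one. We consider the one-way layouts whose area sizes repeat this pattern $r\ge2$ times. The input is a regular rational data set, so $r$ and $k$ are part of the input, while $\tilde n$ and $n_{\min}$ depend only on the pattern.

**Theorem 2.** *The following statements hold for both ML and REML.*

(1) *If $\tilde n\le2n_{\min}-1$, a point whose log-likelihood is within $\epsilon$ of the maximum can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

(2) *If $\tilde n>2n_{\min}-1$, there are constants $c,C>0$, depending only on the pattern, with the following properties.*

- (a) *For every $k$ and every $r\ge Ck^{52}$, there is a nonempty open set of data with at least $2^k$ local maximizers.*
- (b) *For every fixed $\vartheta<1$, it is NP-hard to approximate the maximum of the log-likelihood within $N^{\vartheta}$.*
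- (c) *For an area of size $n_{\min}$, it is NP-hard to compute within $c$ the diagonal entries of $B_i$ at some global maximizer.*

We have not tried to optimize the exponent 52. The local maxima in (a) have a simple meaning. For each subset of the responses there is one at which $B_i$ is nearly diagonal, gives the sample mean a fixed positive weight on that subset, and gives it almost no weight on the other responses.

The heights of these maxima can be made to reproduce the cut function of any graph. The link is the following problem over orthogonal projections. Let $(A_{ab})$ be the adjacency matrix of a simple graph on $\{1,\dots,k\}$, and let $\operatorname{cut}(\chi)=\sum_{a<b}A_{ab}(\chi_a-\chi_b)^2$ for $\chi\in\{0,1\}^k$. For an integer $K\ge k$, put $\eta=K^{-7}$, $d_{ab}=|a-b|/K$ and
$$D=K^{-1}\operatorname{diag}(1,\dots,k),\qquad G=D^2-\eta\,(A_{ab}d_{ab})_{a,b},\qquad J(\Pi)=\operatorname{tr}(G\Pi)-\operatorname{tr}(\Pi D\Pi D).$$
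We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 4.** *There is an absolute constant $C$ such that the following hold for $K\ge\max(k,C)$.*

(1) *If $\Pi$ is an orthogonal projection with $J(\Pi)\le2\eta^2$, then some $\chi\in\{0,1\}^k$ satisfies $\|\Pi-\operatorname{diag}\chi\|\le C/K$ and $J(\Pi)\ge-\eta^2\{\operatorname{cut}(\chi)+C/K\}$.*

(2) *For every $\chi\in\{0,1\}^k$, some orthogonal projection $\Pi$ satisfies $\|\Pi-\operatorname{diag}\chi\|\le C/K$ and $J(\Pi)\le-\eta^2\{\operatorname{cut}(\chi)-C/K\}$.*

## 5. Illustrative Examples

**[1] Two sizes.** Suppose the areas have sizes $n<n'$, and a fraction $f$ of the units lies in the larger areas. The inequality of Theorem 2 becomes $f(n'-n)\le n-1$. It always holds for sizes 2 and 3, and never for sizes 1 and 2. For $n'=2n$ it fails when $f>1-1/n$. Together with Corollary 1 (2), this shows that the strict inequality in Corollary 1 (1) is needed for both methods.

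**[2] Designs from the literature.** Gross, Drton and Petrović (2012, Example 1) verify unimodality for one data set with sizes $(3,4,5,5,5,5)$. By Corollary 1, this design is unimodal for all regular data, univariate or multivariate. The sizes $(1,4,7,10)$ from the simulations of Ito and Kubokawa (2018) give $\kappa_{\rm ML}=94/11$ in the one-way layout. If units are added equally to all areas, the criterion first holds at $(7,10,13,16)$.

**[3] A unit-level covariate.** Let all $n_i=n$, and take an intercept and one covariate. Let $R^2<1$ be the between-area share of the centered sum of squares of the covariate. The positive eigenvalues of $Z^\top(I-P_X)Z$ are $n(1-R^2)$ and, if $m>2$, $n$. Hence the likelihood is unimodal for all regular data exactly when $R^2\le(n-1)/(2n)$. This is the threshold for the phenomenon noted by Maddala (1971).

**[4] A jump with six observations.** Take $k=1$ and four areas with observations $(c)$, $(-c)$, $(1,-1)$ and $(1,-1)$, in the one-way layout. For ML, $t$ is uniform on $\{0,1,2\}$. After minimization over the scale, $F$ equals $g(\rho;c^2/(c^2+2))$ plus a constant. Numerically, $\omega_*\approx0.892$ and $\rho_*\approx2.0$. As $c$ increases through about $4.06$, the EBLUP of the first area jumps from $0$ to about $2.7$.

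## 6. Proofs

**Proof of Lemma 1.** Put $U=\frac\sigma4\operatorname{tr}\Sigma^{-1}+k\log(4/\sigma)>0$. The inequality $\log x\le\sigma x/4+\log(4/\sigma)$ gives $\log|\Gamma_{t_+}|\ge\log|\Sigma|\ge-U$. Hence
$$F\ge\pi\log|\Gamma_{t_+}|+(1-\pi)\log|\Sigma|+\sigma\operatorname{tr}\Sigma^{-1}\ge\pi\bigl|\log|\Gamma_{t_+}|\bigr|-2U+\sigma\operatorname{tr}\Sigma^{-1},$$
which is (4). On a sublevel set, the eigenvalues of $\Gamma_{t_+}\succeq\Sigma$ and of $\Sigma$ are bounded away from zero, and $|\Gamma_{t_+}|$ is bounded. So the set is compact.

The representation in (2) is simultaneous diagonalization, the $\rho_a$ being the eigenvalues of $\lambda_*\Sigma^{-1}\Psi$. Substituting it into (3) gives
$$F=-\log|W^\top W|+\sum_a\bigl\{E\log(1+t\rho_a)-\log\gamma_a+\gamma_aw_a^\top S(\rho_a)w_a\bigr\}.$$
Minimizing over the $\gamma_a$ yields (5). The last assertion is Hadamard's inequality. $\Box$

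**Proof of Lemma 2.** Let $u_1=E\tau$ and $u_2=E\tau^2/E\tau$. We have $(1+\rho)\tau'=\tau(1-\tau)$ and, by the Cauchy–Schwarz inequality, $E\tau^3/E\tau\ge u_2^2$. Therefore
$$(1+\rho)u_1'=u_1(1-u_2),\qquad (1+\rho)u_2'=2u_2-2\frac{E\tau^3}{E\tau}-u_2(1-u_2)\le u_2(1-u_2).$$
Thus $(1+\rho)\phi'\le\phi\,(1-u_2)$. Since $\tau$ is not constant, $u_2>u_1$. So $\phi\ge2$ implies $u_2>1$, and hence $\phi'<0$. It follows that if $\phi\le2$ at some point, then $\phi<2$ at all later points. The lemma follows because $\phi(0)=\kappa$ and $\phi(\rho)\to1+\pi<2$ as $\rho\to\infty$. $\Box$

**Proof of Lemma 3.** For $\rho>0$, the sign of $g(\rho;\omega)$ is that of $R(\rho)-\omega$, where
$$R(\rho)=(1+\rho^{-1})\bigl\{1-e^{-E\log(1+t\rho)}\bigr\}>0.$$
Near zero, $R(\rho)=Et\,\{1+(1-\kappa/2)\rho\}+O(\rho^2)$, so $R$ tends to $Et$ from below. As $\rho\to\infty$, the exponential has exact order $\rho^{-\pi}$ with $0<\pi<1$, so $R$ tends to $1$ from below. Hence $R$ attains a minimum $\omega_*\in(0,\min\{1,Et\})$ at some $\rho_*>0$. Then $g\ge0$, $g(0)=g(\rho_*)=0$, $g'(0)=Et-\omega_*>0$, and $g\to\infty$.

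Put $H(\rho)=(1/E\tau-1)/(1+\rho)$. Differentiation gives
$$g'(\rho)=\frac{\omega_*E\tau}{1+(1-\omega_*)\rho}\Bigl\{\frac{1-\omega_*}{\omega_*}-H(\rho)\Bigr\},\qquad H'(\rho)=\frac{\phi(\rho)-2}{(1+\rho)^2E\tau}.$$
By Lemma 2, $H$ increases strictly up to $\rho_1$ and decreases strictly afterwards, so $g'$ has at most two zeros. Rolle's theorem gives one in $(0,\rho_*)$, and $\rho_*$ is another. Thus $\rho_*>\rho_1$, so $H'(\rho_*)<0$ and $g''(\rho_*)>0$. Every positive zero of $g$ is a zero of $g'$, and $g$ is positive at the first zero of $g'$. Hence $g$ has no further zero. $\Box$

**Proof of Theorem 1.** We first show that (1) implies (2). Put $R_s=sP+(1-s)Q$, which is positive definite for $s\ge0$ because it equals $Q+s(P-Q)$. Then
$$\Gamma_s=(1-s)P^{-1}+sQ^{-1}=P^{-1}R_sQ^{-1}.$$
We have $\Gamma_0^{-1}=P$ and, for $s\ge1$,
$$z^\top\Gamma_s^{-1}z=\frac{z^\top Qz}{s}+\Bigl(1-\frac1s\Bigr)z^\top QR_s^{-1}Qz,\qquad z^\top QR_s^{-1}Qz=\sup_u\{2u^\top Qz-u^\top R_su\}.$$
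A supremum of linear functions is convex. So the trace terms in (3) are convex in $(P,Q)$.

It remains to prove strict convexity of
$$E\log|\Gamma_t|=E\log|R_t|-\log|P|-\log|Q|.$$
Take a point in the relative interior of a segment contained in the domain, and let $(\dot P,\dot Q)\ne0$ be the direction of the segment. A simultaneous congruence changes the function by a constant. We may therefore assume that $P=I$ and $Q=\operatorname{diag}(q_a)$ with $0<q_a\le1$. With $r(q)=t+(1-t)q$, the second derivative along the segment is
$$\sum_{a,b}\Bigl[\dot P_{ab}^2+\frac{\dot Q_{ab}^2}{q_aq_b}-E\frac{\{t\dot P_{ab}+(1-t)\dot Q_{ab}\}^2}{r(q_a)r(q_b)}\Bigr].\tag{6}$$

We treat these terms by the divided-difference argument that is usual for spectral functions. For a positive affine function $r$, the mean of $r^{-2}$ between $q_a$ and $q_b$ is $1/\{r(q_a)r(q_b)\}$. Also, for $q=1/(1+\rho)$, we have $t/r(q)=\tau$ and $(1-t)q/r(q)=1-\tau$. So the $(a,b)$ term of (6) is the mean, over $q$ between $q_a$ and $q_b$, of
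$$x^2+y^2-E\{\tau x+(1-\tau)y\}^2=\{x+(y-x)E\tau\}^2+(y-x)^2\,E\tau\,\{2-\phi(\rho)\},$$
where $x=\dot P_{ab}$ and $y=\dot Q_{ab}/q$.

By Lemma 2, this term is a positive definite form in $(\dot P_{ab},\dot Q_{ab})$ unless $q_a=q_b=1$. On the block of indices with $q_a=1$, the matrix $P-Q$ vanishes. Since it stays nonnegative definite in both directions along the segment, $\dot P=\dot Q$ on that block. There the $(a,b)$ term equals $\dot P_{ab}^2$. Hence (6) is positive, which proves (2).

A maximizer exists by Lemma 1, so (2) implies (3), and (3) implies (4). The bound (4) of Lemma 1 is locally uniform in the data. So along a convergent sequence of data sets with a regular limit, the maximizers stay in a compact set, and their limit points are maximizers for the limit. A unique maximizer is therefore continuous in the data, and (4) implies (5).

Finally, suppose $\kappa>2$. We show that (5) fails. Let $e_1$ be the first coordinate vector, and fix an index $j_*$ with $\lambda_{j_*}=\lambda_*$. By (A1), we can choose regular data, continuously in $\omega\in(0,1)$, such that
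$$S_0=I-\omega e_1e_1^\top,\qquad z_{j_*}=(M\omega)^{1/2}e_1,$$
and $z_j=0$ for all other $j$ with $\lambda_j>0$. Then $\Phi(\rho,w)=g(\rho;\omega(e_1^\top w)^2)$. For $\rho>0$, the function $g(\rho;\omega)$ is strictly decreasing in $\omega$. Lemmas 1 and 3 now give the following.

- For $\omega<\omega_*$, the only minimizer of $F$ is $(0,I)$, where $F=k$.
- For $\omega=\omega_*$, there is exactly one further minimizer. It is diagonal, with $\rho_a=\rho_*$ for the first response and $\rho_a=0$ for the others.
- For $\omega>\omega_*$, we have $\min F\le k+g(\rho_*;\omega)<k$.

Fix $\omega_1\in(\omega_*,\min\{1,Et\})$. There is $\rho_0>0$ with $g(\rho;\omega_1)\ge0$ on $[0,\rho_0]$. By (5) of Lemma 1, every minimizer for $\omega\in(\omega_*,\omega_1]$ has $\max_a\rho_a>\rho_0$. So these minimizers converge to the second minimizer as $\omega\downarrow\omega_*$.

At a diagonal point, the first component of (2) is the univariate predictor. If the first response $y$ has ratio $\rho$, its residual vector is
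$$y-X\hat\beta-Z\hat v=L\operatorname{diag}\{(1+\rho\lambda_j/\lambda_*)^{-1}\}L^\top y .$$
The columns $l_j$ of $L$ satisfy $\|Z^\top l_j\|^2=\lambda_j$. Multiplying by $Z^\top$ therefore gives
$$\bigl(n_i\,e_1^\top(\bar y_i-\hat\theta_i)\bigr)_{i=1}^m=\frac{(M\omega)^{1/2}}{1+\rho}\,Z^\top l_{j_*}\ne0.$$
This vector differs between $\rho=0$ and $\rho=\rho_*$. Thus the EBLUP has different one-sided limits at $\omega_*$, whichever maximizers are chosen.

For the last assertion, let $T=\sum_sS_s$, which minimizes $F(0,\cdot)$. The gradient of $F$ in $\Psi$ at $(0,T)$ is $\lambda_*T^{-1}(Et\cdot T-\sum_ssS_s)T^{-1}$. If it is positive definite, then $F(\Psi,\Sigma)\ge F(0,\Sigma)\ge F(0,T)$ near $(0,T)$. For $\omega=\omega_1$ it equals $\lambda_*(Et\cdot I-\omega_1e_1e_1^\top)\succ0$, while $\min F<F(0,T)$. Both properties persist under small changes of the data. $\Box$

**Proof of Corollary 1.** Let $\Lambda=\operatorname{diag}(n_i)$. For area-level regressors, $Z^\top(I-P_X)Z=\Lambda^{1/2}\Pi\Lambda^{1/2}$, where $\Pi$ is an orthogonal projection of rank $m-p$. Its positive eigenvalues are those of $\Pi\Lambda\Pi$. They lie in $[n_{\min},n_{\max}]$, and their sum is at most $N-pn_{\min}\le N-p$. So $\kappa\le(n_{\max}+1)/n_{\min}$ for both methods, which proves (1).

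In the one-way layout, the matrix is $\Lambda-(n_in_{i'})_{i,i'}/N$. The difference of the coordinate vectors of two smallest areas is an eigenvector with eigenvalue $n_{\min}$, so $\lambda_*=n_{\min}$. Further,
$$\sum_j\lambda_j=N-\tilde n,\qquad \sum_j\lambda_j^2=N\tilde n-\frac2N\sum_in_i^3+\tilde n^2\le\tilde n(N-\tilde n),$$
because $\sum n_i^3/N\ge\tilde n^2$. These formulas give both claims in (2). $\Box$

**Proof of Lemma 4.** Using $\Pi_{aa}=\sum_b\Pi_{ab}^2$, we find
$$J(\Pi)=\sum_{a<b}\bigl(d_{ab}^2\Pi_{ab}^2-2\eta A_{ab}d_{ab}\Pi_{ab}\bigr)=\sum_{a<b}\bigl\{(d_{ab}\Pi_{ab}-\eta A_{ab})^2-\eta^2A_{ab}\bigr\}.\tag{7}$$
If $J(\Pi)\le2\eta^2$, the squares on the right sum to at most $\eta^2K^2$. Since $d_{ab}\ge1/K$, it follows that $\zeta:=\sum_{a\ne b}\Pi_{ab}^2\le8\eta^2K^4$. The identity $\Pi^2=\Pi$ gives
$$\Pi_{aa}(1-\Pi_{aa})\le\zeta,\qquad |\Pi_{ab}(1-\Pi_{aa}-\Pi_{bb})|\le\zeta\quad(a\ne b).$$
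So each $\Pi_{aa}$ is within $2\zeta$ of some $\chi_a\in\{0,1\}$, and $|\Pi_{ab}|\le2\zeta$ whenever $a\neq b$ and $\chi_a=\chi_b$. Such a pair contributes at least $-4\eta\zeta$ to (7), and any other pair contributes at least $-\eta^2A_{ab}$. Since $K^2\eta\zeta\le8\eta^2/K$ and $\|\Pi-\operatorname{diag}\chi\|\le\zeta^{1/2}+2\zeta$, part (1) follows.

For (2), let $\Omega$ be the skew-symmetric matrix with off-diagonal entries $\Omega_{ab}=\eta A_{ab}(\chi_b-\chi_a)/d_{ab}$. Then $\|\Omega\|_F\le\eta K^2$. The projection $\Pi=e^\Omega(\operatorname{diag}\chi)e^{-\Omega}$ is within $O(\eta K^2)$ of $\operatorname{diag}\chi$. Its off-diagonal entries are
$$\Pi_{ab}=\eta A_{ab}(\chi_a-\chi_b)^2/d_{ab}+R_{ab},\qquad \|R\|_F=O(\eta^2K^4).$$
By (7), $J(\Pi)=-\eta^2\operatorname{cut}(\chi)+O(\eta K\|R\|_F+\|R\|_F^2)$, and the remainder is $O(\eta^2/K)$. $\Box$

**Proof of Theorem 2.** Here $\lambda_*=n_{\min}$ and $t_+=1$. Put $V_i=\Sigma+n_i\Psi$, and regard $\hat\beta=(\sum n_iV_i^{-1})^{-1}\sum n_iV_i^{-1}\bar y_i$ as a column vector. For ML,
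$$MF=(N-m)\log|\Sigma|+\sum_{i,j}(y_{ij}-\bar y_i)^\top\Sigma^{-1}(y_{ij}-\bar y_i)+\sum_i\bigl\{\log|V_i|+n_i(\bar y_i-\hat\beta)^\top V_i^{-1}(\bar y_i-\hat\beta)\bigr\}.\tag{8}$$
For REML, $MF$ is the right side of (8) plus
$$\log\Bigl|N^{-1}\sum_in_iV_i^{-1}\Bigr|.\tag{9}$$

*Part (1).* By Corollary 1 and Theorem 1, $F$ is convex in $(P,Q)$. We can take $\log(1/\sigma)$ in Lemma 1 polynomially bounded in the input length, and $F(0,T)=k+\log|T|$ is also polynomially bounded. By (4), the minimizer lies in
$$\{2^{-b}I\preceq Q\preceq P\preceq2^bI\}$$
for a polynomially bounded integer $b\ge2$. This convex body contains a ball of fixed radius and has a polynomial-time separation oracle. The logarithm of the variation of $F$ on it is polynomially bounded. By (8) and (9), $F$ and its gradient can be evaluated to any precision in polynomial time. The ellipsoid method minimizes a convex function given by such oracles in time polynomial in the dimension and in the logarithms of the radii, the variation and $1/\epsilon$ (Grötschel, Lovász and Schrijver, 1988; Ben-Tal and Nemirovski, 2001). This proves (1).

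*Part (2).* Let $t$ have the law associated with ML. This law does not depend on $r$, and its index exceeds 2. Take $\omega_*$, $\rho_*$ and $g$ from Lemma 3. The pattern is not balanced, so $u=n_{\max}/n_{\min}>1$. All constants below, including those in $O(\cdot)$, depend only on the pattern.

Given a graph on $k$ vertices, let $K=\max(k,K_0)$ with $K_0$ a large constant. Use the notation of Lemma 4, and put
$$\epsilon=K^{-18},\qquad \Delta=\epsilon^2\eta^2=K^{-50},\qquad b_*=\rho_*/(1+\rho_*).$$
Note that $\|D\|\le1$ and $\|G\|\le2$. We write $B=I-\Sigma\Gamma_1^{-1}$ for the matrix $B_i$ of a smallest area.

*Step 1: the sums of squares.* Let $h(\rho)=1-\omega_*\rho/(1+\rho)$, and define
$$\alpha_1(\rho)=\frac{c_1\,\rho(\rho-\rho_*)}{(1+\rho)(1+u\rho)h(\rho)},\qquad \alpha_2(\rho)=\frac{c_2\,\rho}{(1+\rho)h(\rho)},$$
with $c_1,c_2>0$ chosen so that $\alpha_1'(\rho_*)^2=2g''(\rho_*)$ and $\alpha_2(\rho_*)=1$. Both functions are bounded on $[0,\infty)$. Define $S_0$, $S_1$ and $S_u$ by the partial fraction expansion
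$$S_0+\frac{S_1}{1+\rho}+\frac{S_u}{1+u\rho}=h(\rho)\bigl\{I+\epsilon\alpha_1(\rho)D+\epsilon^2\alpha_2(\rho)G\bigr\}.$$
Then
$$S_0=(1-\omega_*)I+O(\epsilon),\qquad S_1=\omega_*I+O(\epsilon),\qquad S_u=\epsilon c_1\frac{1+u\rho_*}{u(u-1)}D,$$
and all three matrices are positive definite. For the rest of the proof, $F$ denotes (3) with these matrices. Thus
$$\Phi(\rho,w)=g(\rho)+\log\bigl\{1+\epsilon\alpha_1(\rho)\,w^\top Dw+\epsilon^2\alpha_2(\rho)\,w^\top Gw\bigr\}.$$

*Step 2: reduction to projections.* Let $\delta(\rho)=\min(\rho,|\rho-\rho_*|,1)$. Lemma 3 gives $g\ge c\delta^2$, and $|\alpha_1|\le C\delta$. Hence $\Phi\ge c\delta^2/2-C'\epsilon^2$ for all $\rho$ and all unit vectors $w$.

Consider a point with $F\le k+\Delta$. By (5), both $-\log|W^\top W|$ and $\sum_a\delta(\rho_a)^2$ are $O(\xi^2)$, where $\xi=K^{1/2}\epsilon$. The eigenvalues $\ell_a$ of $W^\top W$ sum to $k$, so $\sum_a(\ell_a-1-\log\ell_a)=O(\xi^2)$. By polar decomposition, $W$ is within $O(\xi)$ of an orthogonal matrix $(o_1,\dots,o_k)$. Each $\rho_a$ is within $O(\xi)$ of $0$ or of $\rho_*$. Let $\mathcal A$ be the set of indices of the second kind, and put $\Pi=\sum_{a\in\mathcal A}o_ao_a^\top$. Then
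$$B=W^{-\top}\operatorname{diag}\Bigl(\frac{\rho_a}{1+\rho_a}\Bigr)W^\top=b_*\Pi+O(\xi).\tag{10}$$

For $a\notin\mathcal A$ we have $\Phi(\rho_a,w_a)\ge0$, because $g'(0)>0$ and $\alpha_1(0)=\alpha_2(0)=0$. For $\rho-\rho_*=O(\xi)$, Taylor's formula and the choice of $c_1$ and $c_2$ give
$$\Phi(\rho,w)=\Bigl\{\tfrac12\alpha_1'(\rho_*)(\rho-\rho_*)+\epsilon\,w^\top Dw\Bigr\}^2+\epsilon^2\bigl\{w^\top Gw-(w^\top Dw)^2\bigr\}+O(\xi^3).\tag{11}$$
We drop the first square, replace $w_a$ by $o_a$, and use $\sum_{a\in\mathcal A}(o_a^\top Do_a)^2\le\operatorname{tr}(\Pi D\Pi D)$. The total error is $O(K\xi^3)=O(\Delta/K)$, so
$$F\ge k+\epsilon^2J(\Pi)-O(\Delta/K).$$
In particular, $J(\Pi)\le2\eta^2$.

Conversely, let $\Pi$ be any orthogonal projection. Choose an orthonormal basis $(w_a)$ that diagonalizes both $\Pi$ and $\Pi D\Pi$. Put $\rho_a=0$ on the kernel of $\Pi$, and $\rho_a=\rho_*-2\epsilon\,w_a^\top Dw_a/\alpha_1'(\rho_*)$ on its range. Choose the $\gamma_a$ to give equality in (5). Then (10) holds, and (11) gives $F=k+\epsilon^2J(\Pi)+O(\Delta/K)$.

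Combining these facts with Lemma 4, we obtain:

- (i) At each point with $F\le k+\Delta$, some $\chi\in\{0,1\}^k$ satisfies $\|B-b_*\operatorname{diag}\chi\|=O(1/K)$ and $F\ge k-\Delta\{\operatorname{cut}(\chi)+O(1/K)\}$.
- (ii) For each $\chi\in\{0,1\}^k$, some point satisfies $\|B-b_*\operatorname{diag}\chi\|=O(1/K)$ and $F\le k-\Delta\{\operatorname{cut}(\chi)-O(1/K)\}$.

*Step 3: rational data.* Take any $r$ for which $N\ge K^{52}$. Choose rational $k\times k$ matrices $U_0$, $U_1$ and $U_u$ such that
$$\tilde S_0=\frac2NU_0U_0^\top,\qquad \tilde S_1=\frac{2n_{\min}}NU_1U_1^\top,\qquad \tilde S_u=\frac{2n_{\max}}NU_uU_u^\top$$
satisfy $\|\tilde S_s-S_s\|\le K^{-52}$. This takes time polynomial in $N$. Indeed, $\rho_*$ is the unique minimizer of the function $R$ in the proof of Lemma 3, which is semialgebraic over $\mathbb Q$. So $\rho_*$, $\omega_*$, $c_1$ and $c_2$ are fixed algebraic numbers, and it suffices to approximate three Cholesky factors.

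Give $2k$ areas of size $n_{\min}$ the columns of $U_1$ and $-U_1$ as their means. Give $2k$ areas of size $n_{\max}$ the columns of $U_u$ and $-U_u$ as their means. Give all other areas mean zero, and set every observation equal to its area mean. Finally, in each of $k$ areas of size $n_{\max}\ge2$, add a different column of $U_0$ to the first observation and subtract it from the second.

These data are regular. The means sum to zero within each size, so $\hat\beta=0$ at every point of $\Theta$. Let $\tilde F$ be $N^{-1}$ times the right side of (8) for ML, and $N^{-1}$ times the sum of that and (9) for REML. Then $\tilde F$ is (3) with $\tilde S_s$ in place of $S_s$, plus $N^{-1}$ times (9) in the REML case. Since $u^{-1}\Gamma_1^{-1}\preceq V_i^{-1}\preceq\Gamma_1^{-1}$, inequality (4) gives
$$|\tilde F-F|\le K^{-52}\bigl\{3\operatorname{tr}\Sigma^{-1}+\bigl|\log|\Gamma_1|\bigr|+k\log u\bigr\}\le CK^{-52}(F+CK).$$
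Consequently, wherever $F$ or $\tilde F$ is at most $k+1$, we have $F\le C'K$ and $|\tilde F-F|=O(\Delta/K)$.

*Step 4: conclusion.* The set $\mathcal L=\{\tilde F\le k+\Delta/2\}$ is compact and is contained in $\{F\le k+\Delta\}$. By (i) and (ii), it is the disjoint union of the $2^k$ nonempty compact sets
$$\mathcal L_\chi=\mathcal L\cap\{\|B-b_*\operatorname{diag}\chi\|\le b_*/4\}.$$
For $K_0$ large enough,
$$\Bigl|\min_{\mathcal L_\chi}\tilde F-k+\Delta\operatorname{cut}(\chi)\Bigr|\le\frac\Delta8.\tag{12}$$
On the boundary of $\mathcal L_\chi$ relative to $\Theta$ we have $\tilde F=k+\Delta/2$, which exceeds the minimum in (12). So each $\mathcal L_\chi$ contains a local minimizer, and this remains true after a small change of the data. This proves (a).

The log-likelihood is $-N\tilde F/2$, up to a known constant. Choose $N$ polynomial in $K$ with $N\ge K^{52}$ and $N^{1-\vartheta}\ge8K^{50}$. By (12), an approximation of the maximum log-likelihood within $N^\vartheta$ determines $\max_\chi\operatorname{cut}(\chi)$ within $3/8$, and hence exactly. Computing the maximum cut of a simple graph is NP-hard (Garey, Johnson and Stockmeyer, 1976). This proves (b).

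By (12) again, every global maximizer lies in a set $\mathcal L_\chi$ for which $\chi$ is a maximum cut. Knowing the diagonal of $B$ within $b_*/5$ determines this $\chi$, which proves (c). $\Box$
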